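# Near Optimal Private Regression with Smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $(\varepsilon,\delta)$-differentially private regression with a smooth, non-negative, convex loss, where the learner competes with a linear predictor of norm $B$ under an arbitrary distribution. The known upper and lower bounds differ by polynomial factors in $B$. We close this gap up to logarithms, and the answer depends on the form of the output. For linear predictors, the known upper bound is optimal, and its privacy term is necessary already for least squares. For arbitrary predictors, we give a one-pass algorithm that clips the residual at many thresholds simultaneously. In every dimension, it attains the non-private small-loss rate with $n$ replaced by $n\varepsilon$. Finally, for noiseless least squares in dimension $d$, the optimal rate of linear predictors grows as $d^{1/3}$.

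## 1 Introduction

Differential privacy (DP), due to Dwork, McSherry, Nissim and Smith (2006), requires that replacing one training example barely changes the distribution of the learned model. Its statistical cost is well understood for Lipschitz losses. The squared loss is not Lipschitz, and the influence of one example grows with the norm of the model.

Consider $n$ i.i.d. examples with $x_i\in\mathbb R^d$ and $\|x_i\|\le1$, and a smooth, non-negative, convex loss that is at most one at the zero prediction. Least squares with labels in $[-1,1]$ is the main example. Suppose the best linear predictor has norm at most $B$, where $B\ge1$. Arora, Bassily, Guzmán, Menart and Ullah (2022) privately learn a linear predictor with excess risk
$$
\tilde O\Big(\frac{B}{\sqrt n}+\min\Big\{\frac{B^2\sqrt d}{n\varepsilon},\ \frac{B^2}{(n\varepsilon)^{2/3}}\Big\}\Big).\tag{1}
$$
Their lower bound has $1$, $B$ and $B^{4/3}$ in place of $B$, $B^2$ and $B^2$, which leaves the dependence on the norm open. In high dimension, for instance, the value of $n\varepsilon$ needed for a small constant excess risk was only known to lie between $B^2$ and $B^3$.

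**Theorem 1** (informal version of Theorem 5(a,b)). *Among private learners that output a linear predictor of any norm, every term of (1) is optimal, up to the trivial bound of one. The privacy term is necessary for least squares.*

The picture changes if the learner may combine a few linear predictors.

**Theorem 2** (informal version of Theorems 4 and 5(c)). *If the best linear predictor has risk at most $\sigma^2$, then a private one-pass algorithm achieves, in every dimension, excess risk*
$$
\tilde O\Big(\frac{B\sigma}{\sqrt{n\varepsilon}}+\frac{B^2}{n\varepsilon}\Big).
$$
*At $\sigma=1$, the minimum of this bound, (1) and one is the optimal rate for arbitrary predictors.*

Linear predictors also benefit from low noise in least squares, but by less.

**Theorem 3** (informal version of Theorem 5(b) without noise). *For noiseless least squares, the optimal risk of a private linear predictor is $\tilde\Theta(\min\{1,\ B^2\min\{d,n\varepsilon\}^{1/3}/(n\varepsilon)\})$.*

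**Contributions.** We determine the minimax rate in the regime left open by Arora et al., for both linear and arbitrary predictors. In high dimension, a small constant excess risk takes $\tilde\Theta(B^3/\varepsilon)$ examples with a linear predictor and $\tilde\Theta(B^2/\varepsilon)$ with an arbitrary one. To our knowledge, Theorem 2 is the first dimension-free private bound for smooth losses that decays as $1/n$ on noiseless data.

Section 2 gives the setting, and Section 3 presents the main algorithm and the minimax rates. Section 4 treats least squares with little noise. Section 5 sketches the ideas, and the appendices contain the proofs.

## 2 Problem formulation and background

Each label $y$ specifies a loss $\phi_y:\mathbb R\to[0,\infty)$. The risk of a predictor $f$ is $L(f)=\mathbb E\,\phi_y(f(x))$. We write $L(w)$ when $f=\langle w,\cdot\rangle$, and $\hat L$ for the empirical risk.

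**Assumption 1** ($(B,Y,\sigma)$-model). *Let $0\le\sigma\le Y\le B$ and $Y>0$. Every covariate has $\|x\|\le1$. Every $\phi_y$ is convex, has a $2$-Lipschitz derivative, and satisfies $\phi_y(0)\le Y^2$. The risk has a minimizer $w^*$ over $\mathbb R^d$ with $\|w^*\|\le B$ and $L(w^*)\le\sigma^2$.*

Other smoothness and covariate bounds reduce to these by rescaling. The class of Arora et al. corresponds to $\sigma=Y$. We take $Y\le B$ because their privacy term is already tight otherwise.

Let $\mathcal R_{\rm all}$ be the minimax value of $\mathbb E L(\hat f)-L(w^*)$ over $(\varepsilon,\delta)$-DP learners that know $(B,Y,\sigma)$. Let $\mathcal R_{\rm lin}$ be the same quantity when $\hat f$ must be linear, with no restriction on its norm. Let $\mathcal R_{\rm sq}$ be $\mathcal R_{\rm lin}$ restricted to $\phi_y(t)=(t-y)^2$.

**Notations.** Throughout, $n\ge2$, $d\ge4$, $1/n\le\varepsilon\le1$ and $0<\delta\le c_0/n$, where $c_0=10^{-5}$. We set
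$$
m=n\varepsilon,\qquad S=1+\frac{m\sigma^2}{B^2},\qquad \rho=\frac{\varepsilon^2}{9\log(1/\delta)}.
$$
The map $\mathrm{clip}_\theta$ is the projection onto $[-\theta,\theta]$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(n/\delta)$, and $\gtrsim$ hides an absolute constant.

**Background on DP.** A learner $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in E)\le e^\varepsilon\Pr(\mathcal A(D')\in E)+\delta$ for all events $E$ and all datasets $D,D'$ that differ in one example. Appendix B collects the tools we use.

### 2.1 Comparisons with earlier work

The table lists the privacy terms for $Y=1$, omitting logarithms and the trivial bound of one.

| Setting | Arora et al., upper | Arora et al., lower | Optimal (this paper) |
|---|---|---|---|
| Linear, $d\le m^{2/3}$ | $B^2\sqrt d/m$ | $B\sqrt d/m$ | $B^2\sqrt d/m$ |
| Linear, $d\ge m^{2/3}$ | $B^2/m^{2/3}$ | $B^{4/3}/m^{2/3}$ | $B^2/m^{2/3}$ |
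| Arbitrary, $d\ge m^{2/3}$ | $B^2/m^{2/3}$ | not considered | $\min\{B^2/m^{2/3},B/\sqrt m\}$ |

Without privacy, Srebro, Sridharan and Tewari (2010) obtain the rate $B\sigma/\sqrt n+B^2/n$. The lower bounds that Arora et al. draw from that work and from Shamir (2015) match $B/\sqrt n$ only in high dimension. Theorem 7 removes this restriction for the class of smooth losses.

**Our techniques.** We use two new ideas. The lower bound moves the label into a covariate and forces its coefficient to be of order $B$. It then lets the data penalize the norm of the output, so that a fingerprinting attack applies to unconstrained learners. The algorithm divides each loss derivative among several linear models, and each model receives noise proportional to its own clipping threshold.

## 3 DP regression with smooth losses

### 3.1 Algorithm

A gradient is a scalar residual times a covariate, and its sensitivity can be controlled by clipping the scalar separately, as in Liu, Jain, Kong, Oh and Suggala (2023). Without tail assumptions, no single threshold suits all examples. A small threshold neglects rare large residuals, while a large one adds noise to every prediction.

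We therefore keep $J=1+\lceil\log_2n\rceil$ linear models, with thresholds $\theta_j=2^{-j}B$. Their predictions $t=(t_1,\dots,t_J)$ are combined from coarse to fine:
$$
F_0=0,\qquad F_j=F_{j-1}+\mathrm{clip}_{6\theta_j}(t_j-F_{j-1}),\qquad F(t)=F_J.
$$
Model $j$ is trained with the convex function $h_j$ defined by $h_j(0)=0$ and
$$
h_j'(r)=\mathrm{clip}_{2\theta_j}(r)-\mathrm{clip}_{\theta_j}(r).
$$
This derivative vanishes on $[-\theta_j,\theta_j]$ and never exceeds $\theta_j$ in magnitude.

Noise is added by tree aggregation (Dwork, Naor, Pitassi and Rothblum, 2010; Chan, Shi and Song, 2011). Let $\mathcal I(i)$ be the partition of $[i]$ into at most $J$ dyadic intervals given by the binary expansion of $i$.

> **Algorithm 1: Regression with multiple clipping thresholds**
>
> **Input:** examples $(x_i,y_i)_{i\le n}$, norm bound $B$, weight $\lambda>0$.
>
> 1. Set $\nu=J\sqrt{2/\rho}$ and $\eta=1/(\nu\sqrt{2J\log(4n)})$.
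> 2. Draw independent $g_{j,I}\sim\mathcal N(0,\nu^2\mathbf I_d)$ for all $j\in[J]$ and dyadic $I\subseteq[n]$.
> 3. For $i=1,\dots,n$:
>    - For each $j$, set $w_{i,j}=-\eta\sum_{I\in\mathcal I(i-1)}\big(\sum_{l\in I}r_{l,j}x_l+\theta_jg_{j,I}\big)$.
>    - Define $f_i(x)=F(\langle w_{i,1},x\rangle,\dots,\langle w_{i,J},x\rangle)$.
>    - With $t_{i,j}=\langle w_{i,j},x_i\rangle$, choose $u_i\in\arg\min_{|u|\le B}\ \phi_{y_i}(u)+\lambda\sum_jh_j(t_{i,j}-u)$.
>    - For each $j$, set $r_{i,j}=h_j'(t_{i,j}-u_i)$.
> 4. Return $\hat f=f_i$ for a uniformly random $i\in[n]$.

The algorithm uses $\tilde O(nd)$ arithmetic operations and $n$ one-dimensional convex minimizations.

### 3.2 Analysis

**Theorem 4.** *The sequence $(f_1,\dots,f_n)$ of Algorithm 1 is $(\varepsilon,\delta)$-DP. Let*
$$\Gamma=JB^2/\eta=O\big(B^2\log^3(n)\sqrt{\log(1/\delta)}/\varepsilon\big).$$
*For every fixed sequence of examples and every $\|w\|\le B$,*
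$$
\mathbb E\sum_i\phi_{y_i}(f_i(x_i))\le\Big(1+\frac{512}{\lambda}\Big)\Big(\sum_i\phi_{y_i}(\langle w,x_i\rangle)+\lambda\Gamma\Big).\tag{2}
$$
*Under Assumption 1, the choice $\lambda=\sqrt S$ gives*
$$
\mathbb EL(\hat f)-L(w^*)=\tilde O\Big(\frac{B^2\sqrt S}{m}\Big)=\tilde O\Big(\frac{B\sigma}{\sqrt m}+\frac{B^2}{m}\Big).
$$

The proof, in Appendix C, does not use the bound $Y$. Inequality (2) is also a small-loss regret bound for private online regression against an oblivious adversary.

**Optimality.** Define
$$
P_{\rm lin}=\min\{\sqrt d,m^{1/3}\},\qquad P_{\rm sq}=\min\{P_{\rm lin},(dS)^{1/3}\},\qquad P_{\rm all}=\min\{P_{\rm lin},\sqrt S\},
$$
$$
\mathrm{rate}(P)=\min\Big\{Y^2,\ \frac{B\sigma}{\sqrt n}+\frac{B^2P}{m}\Big\}.
$$

**Theorem 5.** *Under Assumption 1:*

*(a) $\mathcal R_{\rm lin}=\tilde\Theta(\mathrm{rate}(P_{\rm lin}))$.*

*(b) $\mathcal R_{\rm sq}=\tilde O(\mathrm{rate}(P_{\rm sq}))$ and $\mathcal R_{\rm sq}\gtrsim\min\{Y^2,B^2P_{\rm sq}/m\}$.*

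*(c) $\mathcal R_{\rm all}=\tilde O(\mathrm{rate}(P_{\rm all}))$. This is tight if $\sigma\ge\min\{Y,B/\sqrt m\}$ or $d\ge B^2/Y^2$.*

Appendix G assembles the proof. At $\sigma=Y$, part (a) shows that (1) is optimal. The lower bound in (b) then has order $\min\{Y^2,B^2P_{\rm lin}/m\}$. Indeed, $P_{\rm sq}<P_{\rm lin}$ forces $S<\sqrt d$, and hence $P_{\rm sq}\ge S\ge mY^2/B^2$.

### 3.3 Lower bounds

**Linear predictors.** The first bound holds for every $\sigma\ge0$ and is proved in Appendix D.

**Theorem 6.** *$\mathcal R_{\rm lin}\gtrsim\min\{Y^2,B^2P_{\rm lin}/m\}$ and $\mathcal R_{\rm sq}\gtrsim\min\{Y^2,B^2P_{\rm sq}/m\}$.*

Take noiseless least squares with $B=Y=1$ and $d\ge m$. Every private learner with linear output has worst-case risk $\Omega(m^{-2/3})$, while Algorithm 1 has risk $\tilde O(1/m)$. The nonlinearity of $F$ is therefore necessary.

**Arbitrary predictors.** The second bound is proved in Appendix E.

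**Theorem 7.** *We have*
$$\mathcal R_{\rm all}\gtrsim\min\{\sigma^2,B\sigma/\sqrt n\}+P_{\rm all}\min\{\sigma^2,B^2/m\}.$$
*If $d\ge B^2/Y^2$, then also $\mathcal R_{\rm all}\gtrsim\min\{Y^2,B^2/m\}$, even for noiseless least squares.*

## 4 Residual clipping for least squares with little noise

To attain the factor $(dS)^{1/3}$, we use the full-batch, residual-clipped gradient descent of Liu et al. (2023). They choose the threshold adaptively under tail assumptions. Here it is a fixed function of $B$, $d$ and $S$.

> **Algorithm 2: Least squares with one clipping threshold**
>
> 1. Set $\theta=B(S^2/d)^{1/3}$, $R^2=B^3/\theta$, $s=\theta/(S\sqrt{24\log n})$ and $\eta=\sqrt{\rho/(48\log n)}/S$.
> 2. Start at $w_0=0$. For $t=0,\dots,n-1$, draw $g_t\sim\mathcal N(0,\mathbf I_d)$ and set
> $$w_{t+1}=w_t-\frac\eta n\sum_i\mathrm{clip}_\theta(\langle w_t,x_i\rangle-y_i)\,x_i+\frac{s}{\sqrt n}g_t.$$
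> 3. Let $\bar w=\frac1n\sum_{t<n}w_t$. Return $\hat w=\bar w$ if $\|\bar w\|\le CR\sqrt{\log n}$, for a large absolute constant $C$. Otherwise return $\hat w=0$.

**Theorem 8.** *Algorithm 2 is $(\varepsilon,\delta)$-DP. Under Assumption 1 with the squared loss and $S\le\sqrt d$, it satisfies $\mathbb EL(\hat w)=\tilde O(B^2(dS)^{1/3}/m)$.*

The proof is in Appendix F.

## 5 Sketch of the main ideas

**Algorithm 1.** Model $j$ has sensitivity proportional to $\theta_j$. With a step size of about $\varepsilon$, the noise changes its prediction by less than $\theta_j$, in any dimension. Since $h_j$ ignores errors of that size, the noise is almost free. The combination $F$ is wrong by order $\theta_j$ only if some model at level $j$ or coarser makes a full-size update. The usual potential argument bounds the sum of the squared updates.

**The lower bound.** Take $B=Y=1$. We plant $P$ correlated examples, each of probability about $1/m$, in $k$ coordinates. A private linear predictor can fit them only if its squared norm is of order $k/P^2$ or more. Other examples charge about $\kappa/m$ per unit of squared norm. The learner thus pays about $\min\{P,\kappa k/P^2\}/m$, while the best predictor pays about $\kappa/m$. Balancing gives $P^3=\kappa k$. The constraints $k\le d$, $\kappa\ll P$, $\kappa k\le m$ and $\kappa\le S$ then produce the three terms of $P_{\rm sq}$.

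**Algorithm 2.** We compare it with a run that starts at $w^*$ and sees noiseless labels. By symmetry, that run has no bias. Its error is spread over small residuals, which are not clipped. Only the difference between the two runs pays for clipping, and this difference does not grow with the noise.

## 6 Discussion

The dependence on the norm in (1) is optimal for linear predictors, and can be improved by combining logarithmically many of them. We have not optimized logarithmic factors, and our algorithms are tuned using $B$ and $\sigma$. For least squares we determine the privacy term, but the term $B\sigma/\sqrt n$ need not be tight in low dimension. For arbitrary predictors, the case where both conditions of Theorem 5(c) fail remains open. That case does not arise at $\sigma=Y$.

# Appendix

## A Related work

**Private generalized linear models.** Jain and Thakurta (2014) observed that isotropic noise affects a linear prediction by a dimension-free amount. Song, Steinke, Thakkar and Thakurta (2021) studied unconstrained private gradient descent and related clipping to Huber-type losses. Arora et al. (2022, arXiv:2205.03014) settled the Lipschitz case and proved (1). Chen, Li, Rakhlin and Simchi-Levi (2025, arXiv:2502.13115) give dimension-free results for well-specified linear models.

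**Private regression under tail assumptions.** Varshney, Thakurta and Jain (2022), Liu et al. (2023, arXiv:2301.13273), Brown et al. (2024, arXiv:2404.15409) and Anderson et al. (2025, arXiv:2503.24321) obtain errors proportional to the noise level. They assume concentrated covariates and at least $d$ examples.

**Realizable private learning.** Margins are known to absorb the cost of privacy in classification (Nguyen, Ullman and Zakynthinou, 2020; Bassily, Mohri and Suresh, 2022). The flat part of $h_j$ plays that role here. Asi, Feldman, Koren and Talwar (2023) give dimension-dependent regret bounds for realizable online convex optimization.

**Borrowed tools.** Tree-aggregated gradients appear in Smith and Thakurta (2013) and Kairouz et al. (2021). The rule $F$ is in the spirit of Lepski's method. Lemma D.1 is a fingerprinting argument (Bun, Ullman and Vadhan, 2014; Dwork, Smith, Steinke, Ullman and Vadhan, 2015). Shamir (2015) uses rare large covariates in a non-private lower bound. Giving each example its own coordinate to make data realizable goes back to Freund and Schapire (1999).

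## B Preliminaries

**Smoothness.** We have $0\le\phi(t-\phi'(t)/2)\le\phi(t)-\phi'(t)^2/4$. Hence
$$
|\phi'(t)|\le2\sqrt{\phi(t)},\qquad \phi(t+r)\le\big(\sqrt{\phi(t)}+|r|\big)^2.\tag{3}
$$

**Lemma B.1** (Bun and Steinke, 2016). *Consider adaptively chosen queries, each answered with $\mathcal N(0,\nu^2\mathbf I)$ noise. Suppose that for each pair of neighboring datasets, query $l$ differs by at most $\Delta_l$ in norm, whatever the earlier answers. If always $\sum_l\Delta_l^2/(2\nu^2)\le\rho$, then the answers are $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP. For our $\rho$, they are therefore $(\varepsilon,\delta)$-DP.*

**Lemma B.2** (Srebro, Sridharan and Tewari, 2010, Theorem 1). *Let $R\ge Y$. Every estimator with $\|\hat w\|\le R$ satisfies*
$$\mathbb EL(\hat w)\le\mathbb E\hat L(\hat w)+\tilde O\Big(R\sqrt{\mathbb E\hat L(\hat w)/n}+R^2/n\Big).$$

This is their uniform bound with Rademacher complexity $R/\sqrt n$, loss bound $4R^2$ and failure probability $1/n$, followed by Jensen's inequality.

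The next lemma is a version of one by Karwa and Vadhan (2018). Write $\delta'=\delta/\varepsilon\le c_0/m$.

**Lemma B.3.** *Let two data distributions have total variation distance $\alpha\le1/(6m)$. For every $[0,1]$-valued function $g$ of the output of an $(\varepsilon,\delta)$-DP learner, $\mathbb E_0g\le2\,\mathbb E_1g+\delta'$. In particular, the two error probabilities of any test based on the output sum to at least $1/4$.*

*Proof.* Write the distributions as $(1-\alpha)G+\alpha G_b$ for $b=0,1$. Let $q$ be the mean of $g$ under $G^n$. A sample from either distribution arises from a $G$-sample by replacing $H\sim\mathrm{Bin}(n,\alpha)$ entries, chosen independently of that sample. We have $\mathbb Ee^{\varepsilon H}\le e^{1/3}$ and $\mathbb Ee^{-\varepsilon H}\ge e^{-1/6}$. Group privacy gives
$$\mathbb E_0g\le e^{1/3}q+(e^{1/3}-1)\delta',\qquad \mathbb E_1g\ge e^{-1/6}q-\delta'/6.$$
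Eliminating $q$ proves the claim. ∎

## C Proof of Theorem 4 on Algorithm 1

**Step 1: Privacy.** The predictors are functions of the vectors
$$V_I=\Big(\theta_j^{-1}\sum_{l\in I}r_{l,j}x_l+g_{j,I}\Big)_{j\le J}.$$
Release these in order of the right endpoint of $I$. Given the earlier releases, each $r_{l,j}$ with $l\in I$ depends on the data only through example $l$. One example lies in at most $J$ intervals. Since $|r_{l,j}|\le\theta_j$, replacing it moves each affected query by at most $2\sqrt J$. Lemma B.1 applies because $4J^2/(2\nu^2)=\rho$.

**Step 2: Accuracy of the combination.** Let $|u|\le B$ and $r_j=h_j'(t_j-u)$. We claim that
$$
(F(t)-u)^2\le256\sum_jr_j^2+4\theta_J^2.\tag{4}
$$
Call level $j$ good if $|t_j-u|\le2\theta_j$. With $\theta_0=B$, we have $|F_0-u|\le2\theta_0$. If $|F_{j-1}-u|\le2\theta_{j-1}$ and level $j$ is good, then $|t_j-F_{j-1}|\le6\theta_j$, so $F_j=t_j$.

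Thus $|F(t)-u|\le2\theta_J$ if all levels are good. Otherwise, let $j$ be the first level that is not good. Then $|r_j|=\theta_j$, and
$$|F(t)-u|\le2\theta_{j-1}+\sum_{l\ge j}6\theta_l\le16\theta_j.$$
This proves (4).

**Step 3: The potential argument.** Let $a_{i,j}=-\eta\sum_{l<i}r_{l,j}x_l$. Expanding $\|a_{i+1,j}-w\|^2$, summing over $i$, and using $\eta\le1$ gives
$$
\sum_ir_{i,j}\langle a_{i,j}-w,x_i\rangle\le\frac{B^2}{2\eta}+\frac12\sum_ir_{i,j}^2.\tag{5}
$$
Put $\zeta_{i,j}=\langle w_{i,j}-a_{i,j},x_i\rangle$. This is a fixed linear function of the Gaussian noise, with variance at most $\theta_j^2/(2\log 4n)$. Integrating the Gaussian tail gives $\mathbb E(|\zeta_{i,j}|-\theta_j)_+\le\theta_j/(4n)$.

Let $u_i^*=\langle w,x_i\rangle$, so that $\langle a_{i,j}-w,x_i\rangle=t_{i,j}-\zeta_{i,j}-u_i^*$. The definition of $h_j'$ gives $r_{i,j}(t_{i,j}-u_i)\ge r_{i,j}^2+\theta_j|r_{i,j}|$. Therefore
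$$
r_{i,j}\langle a_{i,j}-w,x_i\rangle\ge r_{i,j}^2+r_{i,j}(u_i-u_i^*)-\theta_j(|\zeta_{i,j}|-\theta_j)_+.\tag{6}
$$
Since $|u_i^*|\le B$, convexity and the optimality condition for $u_i$ give
$$
\phi_{y_i}(u_i)-\phi_{y_i}(u_i^*)\le\phi_{y_i}'(u_i)(u_i-u_i^*)\le\lambda\sum_jr_{i,j}(u_i-u_i^*).\tag{7}
$$
Combining (5)–(7) with $\sum_j\theta_j^2\le B^2/3$ yields
$$
\mathbb E\sum_i\Big(\phi_{y_i}(u_i)+\frac\lambda2\sum_jr_{i,j}^2\Big)\le\sum_i\phi_{y_i}(u_i^*)+\lambda\Big(\frac\Gamma2+\frac{B^2}{12}\Big).\tag{8}
$$

**Step 4: The loss of the predictor.** By (3) and Cauchy–Schwarz,
$$
\phi_{y_i}(f_i(x_i))\le\Big(1+\frac{512}\lambda\Big)\Big(\phi_{y_i}(u_i)+\frac{\lambda}{512}(f_i(x_i)-u_i)^2\Big).
$$
Apply (4), sum over $i$, and use (8). Since $B^2/12+n\theta_J^2/128\le\Gamma/2$, this proves (2).

For i.i.d. data, $f_i$ is independent of example $i$. Taking $w=w^*$ in (2) gives
$$\mathbb EL(\hat f)-L(w^*)\le\frac{512\sigma^2}{\lambda}+\frac{(\lambda+512)\Gamma}{n}.$$
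Now use $\sigma^2\le B^2S/m$ and $\lambda=\sqrt S\ge1$. ∎

## D Proof of Theorem 6 on linear predictors

**Step 1: The distribution.** Fix integers $P,k\ge1$ and a real $\kappa$ with
$$
1\le\kappa\le P,\qquad \kappa k\ge P^3,\qquad P+\kappa k\le3m.\tag{9}
$$
In particular, $k\ge P^2$. Set $b=B/7$, $N=\max\{6m,PB^2/Y^2\}$ and $U=b^2/(4N)$. Then
$$UP\gtrsim\min\{Y^2,B^2P/m\}.\tag{10}$$

Draw $\mu$ uniformly from $[-k^{-1/2},k^{-1/2}]^k$. Given $\mu$, draw independent $\xi_1,\dots,\xi_P\in\{\pm k^{-1/2}\}^k$ with independent coordinates and mean $\mu$. Regard them as vectors in the span of $e_1,\dots,e_k$, and let $e_0$ be a further coordinate. The examples are as follows.

| Type | Covariate | Label | Probability of each |
|---|---|---|---|
| Anchor | $(Y/B)e_0$ | $Y/7$ | $1/2$ |
| Carrier $i\le P$ | $(e_0-\xi_i)/2$ | $0$ | $1/N$ |
| Probe $j\le k$ | $e_j/2$ | $0$ | $\kappa/N$ |

The remaining probability goes to $(0,0)$. Write a predictor as $w=b(t,v)$ with $t\in\mathbb R$ and $v\in\mathbb R^k$, ignoring unused coordinates. Define
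$$r_i=t-\langle v,\xi_i\rangle,\qquad Q(w)=\sum_ir_i^2+\kappa\|v\|^2.$$
Under the squared loss,
$$
L(w)=\frac{Y^2}{98}(t-1)^2+UQ(w)\ \ge\ U\big(2P(t-1)^2+Q(w)\big).\tag{11}
$$

**Step 2: Fingerprinting.** Let $c_1=48^{-2}$. Let $\mathcal E$ be the event that the output satisfies $|t-1|<1/2$ and $Q<c_1P$.

**Lemma D.1.** *Every $(\varepsilon,\delta)$-DP learner has $\Pr(\mathcal E)\le1/2$.*

The proof uses two facts about the data distribution. It depends on $\mu$ only through the $\xi_i$, and replacing one $\xi_i$ changes it by at most $1/N$ in total variation. The lemma therefore also covers the variants in Step 3.

*Proof.* Let $R=\sqrt{c_1k}/P$ and $\bar v=v\,\mathbf 1\{\|v\|\le R\}$. Replace $\xi_i$ by a fresh copy given $\mu$, and call the resulting vector $\bar v'$. Given $\mu$, it is independent of $\xi_i$, whose covariance is at most $\mathbf I/k$.

Apply Lemma B.3 to $g=|\langle\bar v,\xi_i-\mu\rangle|/(2R)$, conditionally on $\mu$ and on the two distributions. Since $k\le3m$, we get
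$$
\mathbb E|\langle\bar v,\xi_i-\mu\rangle|\le2\,\mathbb E|\langle\bar v',\xi_i-\mu\rangle|+2R\delta'\le3R/\sqrt k.
$$

Given $\xi_1,\dots,\xi_P$, the coordinates of $\mu$ are independent rescaled Beta variables. Their mean vector is $\sum_i\xi_i/(P+2)$, and each has variance at most $1/(k(P+3))$. They are also conditionally independent of the output. So $Z=\sum_i\xi_i-(P+2)\mu$ satisfies $\mathbb E|\langle\bar v,Z\rangle|\le R\sqrt{(P+2)/k}$.

The average of the $\xi_i$ can be written as
$$\bar\xi=\Big(\frac12+\frac1P\Big)\sum_i(\xi_i-\mu)-\frac Z2.$$
Hence $\mathbb E|\langle\bar v,\bar\xi\rangle|\le6PR/\sqrt k=1/8$.

On $\mathcal E$, (9) gives $\|v\|^2\le c_1P/\kappa\le R^2$, so $\bar v=v$. Moreover,
$$\langle v,\bar\xi\rangle=t-\frac1P\sum_ir_i\ge\frac12-\sqrt{c_1}\ge\frac14.$$
Markov's inequality completes the proof. ∎

**Step 3: Three hard instances.** Consider $w^\circ=b(1,3\mu)$. Its carrier residuals $r_i^\circ=1-3\langle\mu,\xi_i\rangle$ have mean zero and variance at most $3/k$. With probability at least $3/4$,
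$$
\sum_i(r_i^\circ)^2\le12P/k,\qquad\text{and hence}\qquad Q(w^\circ)\le21\kappa.\tag{12}
$$
In each variant below, Lemma D.1 lets us fix $(\mu,\xi_1,\dots,\xi_P)$ so that (12) holds and $\mathcal E$ fails with conditional probability at least $1/4$. Put $c_2=c_1/84$.

*(i) Squared loss, with $\kappa\le c_2P$.* Use the distribution as it stands. By (12), $L(w^*)\le21\kappa U$, so the minimizer has $\|v\|^2\le21$. The minimum of $Q$ over $v$ is a non-negative multiple of $t^2$, so the minimizer also has $t\in[0,1]$. Thus $\|w^*\|\le B$ and $L(w^*)\le\kappa B^2/m$.

The excess risk is always non-negative. Outside $\mathcal E$ it is at least $U(c_1P-21\kappa)$, by (11). Its expectation is therefore $\gtrsim UP$.

*(ii) A smooth loss without noise, with $\kappa\le c_2P$.* On carriers and probes, use the loss $u\mapsto(|u|-\omega)_+^2$. Take $\omega=(b/2)\sqrt{12P/k}$ on carriers and $\omega=3b/(2\sqrt k)$ on probes. Then $L(w^\circ)=0$ and $\|w^\circ\|\le B$.

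Since $(|u|-\omega)_+^2\ge u^2/2-\omega^2$ and $k\ge P^2$,
$$L(w)\ge U\big(2P(t-1)^2+Q(w)/2-21\kappa\big).$$
This is at least $c_1UP/4$ outside $\mathcal E$, so the expected risk is $\gtrsim UP$.

*(iii) Squared loss without noise, with $\kappa=1$.* Index the $P+k$ carriers and probes by $a$, and put $r_a=v_j$ when $a$ is probe $j$. Add $s_ae_a'/2$ to covariate $a$, where $e_a'$ is a new coordinate and the $s_a$ are independent uniform signs. The covariates stay in the unit ball, and the dimension becomes $1+2k+P$.

If $bz_a$ is the coefficient of $e_a'$, then example $a$ contributes $U(r_a+s_az_a)^2$ to the risk. Extending $w^\circ$ by $z_a=-s_ar_a^\circ$ gives zero risk and squared norm at most $31b^2\le B^2$.

For the learner's output, let $g_\pm=\min\{(r_a\pm z_a)^2,P\}$. Then $g_++g_-\ge\min\{r_a^2,P\}$. Flipping $s_a$ moves probability $1/N$, so Lemma B.3 gives $\mathbb Eg_{-s_a}\le2\,\mathbb Eg_{s_a}+P\delta'$. Consequently,
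$$3\,\mathbb E(r_a+s_az_a)^2\ge\mathbb E\min\{r_a^2,P\}-P\delta'.$$
Sum over $a$ and use $(P+k)\delta'\le3c_0$ to obtain
$$
\mathbb EL\ge U\,\mathbb E\Big[2P(t-1)^2+\tfrac13\min\{Q,P\}\Big]-c_0UP\ge\Big(\frac{c_1}{12}-c_0\Big)UP.
$$
Some choice of signs therefore has expected risk $\gtrsim UP$.

**Step 4: Choosing the parameters.** Let $P_\star$ be $P_{\rm lin}$ or $P_{\rm sq}$, according to the bound being proved. Set $P=\lfloor\sqrt{c_2/2}\,P_\star\rfloor$.

If $P<1/c_2$, then $P_\star=O(1)$, and we use (iii) with $P=k=1$ instead. Otherwise take $k=\lceil P^3/\kappa\rceil$ and proceed as follows.

- For $\mathcal R_{\rm lin}$, use (ii) with $\kappa=c_2P$. Then $k\le1+d/2\le d-1$.
- For $\mathcal R_{\rm sq}$ with $S>2$, use (i) with $\kappa=\min\{c_2P,S-1\}$. Then $L(w^*)\le\sigma^2$ and $k\le1+\max\{P^2/c_2,2P^3/S\}\le d-1$.
- For $\mathcal R_{\rm sq}$ with $S\le2$, use (iii). The dimension needed is at most $4P^3\le d$.

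In every case $P+\kappa k\le3P^3\le3m$, so (9) holds. The theorem follows from (10). ∎

## E Proof of Theorem 7 on arbitrary predictors

**The construction.** Fix an integer $1\le k\le d-1$ and numbers $p,\Delta\ge0$ with
$$
k(p+\Delta)\le\frac{\sigma^2}{2B^2},\qquad k^{3/2}\Delta\le1.\tag{13}
$$
Let $b=B/2$ and $h=b/\sqrt k$. Let $g$ be the continuous function that equals $p+\Delta$ on $(-\infty,b]$, equals $p$ at $b+h$, vanishes on $[2b+h,\infty)$, and is linear on the two intervals between. Define two losses by
$$
\chi(0)=0,\quad\chi'(t)=\min\{2t_+,b\},\qquad \psi(t)=2kb\int_t^\infty g.
$$
Both are convex and non-negative. By (13), both have $2$-Lipschitz derivatives, and $\psi(0)\le6kb^2(p+\Delta)\le\sigma^2$.

For $s\in\{0,1\}^k$, the covariate $x_j=(e_0+e_j)/\sqrt2$ appears with loss $\psi$ with probability $1/(2k)$, and with loss $\chi$ with probability $p+s_j\Delta$. The remaining probability goes to an example with zero loss.

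The risk is a sum of convex functions of the values $t_j=f(x_j)$. For $t_j\ge b/2$, the $j$-th function has derivative $b(p+s_j\Delta-g(t_j))$. It is therefore minimized at $b$ if $s_j=1$, and at $b+h$ if $s_j=0$. A linear predictor of squared norm at most $2b^2+2kh^2=B^2$ takes these values. Its risk is at most $L(0)\le\sigma^2$, so Assumption 1 holds.

A value $t_j$ on the wrong side of $b+h/2$ costs at least $b\Delta h/8$. Suppose that every test between two vectors $s$ differing in one coordinate has error sum at least $1/4$. Averaging over $s$, as in Assouad's lemma, then gives
$$\mathcal R_{\rm all}\gtrsim kb\Delta h\gtrsim\sqrt k\,B^2\Delta.$$

**The privacy term.** Take $p=0$, $\Delta=\min\{1/(6m),\sigma^2/(2B^2)\}$ and $k=\lfloor\min\{d-1,m^{2/3},S\}\rfloor$. If $k\ge2$, then $k\le2m\sigma^2/B^2$, so (13) holds in all cases. Lemma B.3 supplies the testing bound. We obtain $\mathcal R_{\rm all}\gtrsim P_{\rm all}\min\{\sigma^2,B^2/m\}$.

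**The statistical term.** For $\sigma>0$, take $k=1$, $p=\sigma^2/(4B^2)$ and $\Delta=\frac12\min\{p,\sqrt{p/n}\}$. The two data distributions have chi-squared divergence at most $2\Delta^2/p\le1/(2n)$. By Pinsker's inequality, the samples are within total variation $1/2$. We obtain $\mathcal R_{\rm all}\gtrsim\min\{\sigma^2,B\sigma/\sqrt n\}$.

**The noiseless term.** Let $k=\lfloor\min\{B^2/Y^2,6m\}\rfloor\le d$ and $s\in\{\pm1\}^k$. Use the squared loss. Give each example $(e_j,s_jY)$ probability $1/(6m)$, and put the rest on $(0,0)$. A predictor of norm $Y\sqrt k\le B$ has zero risk. Each wrong sign costs at least $Y^2/(6m)$. Lemma B.3 and the same averaging give $\mathcal R_{\rm all}\gtrsim kY^2/m$. ∎

## F Proof of Theorem 8 on Algorithm 2

Each of the $n$ steps has sensitivity $2\eta\theta/n$ and noise variance $s^2/n$. Since $2\eta^2\theta^2/s^2=\rho$, Lemma B.1 gives privacy.

Let $\tau=n\eta$. The parameter choices and $S\le\sqrt d$ imply
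$$
\eta\le\tfrac12,\quad \tau\le m/S,\quad 1/\tau=\tilde O(S/m),\quad \theta\le B\le R,\quad s^2d\le R^2.
$$
Below, $\operatorname{avg}$ denotes the average over $t<n$ and $i\le n$.

**Step 1: A reference run.** Condition on the data. Using the same noise, define $v_0=0$ and
$$v_{t+1}=v_t-\frac\eta n\sum_i\mathrm{clip}_\theta(a_{t,i})x_i+\frac s{\sqrt n}g_t,\qquad a_{t,i}=\langle v_t,x_i\rangle.$$
Expand $\mathbb E\|v_{t+1}\|^2$, use $\mathrm{clip}_\theta(a)^2\le a\,\mathrm{clip}_\theta(a)$, and sum over $t$. This gives
$$
\mathbb E\|v_t\|^2\le s^2d\le R^2,\qquad \mathbb E\operatorname{avg}\,a_{t,i}\,\mathrm{clip}_\theta(a_{t,i})\le R^2/\tau.\tag{14}
$$

The deterministic part of the update is a gradient step on an even, convex, $1$-smooth function. It is therefore odd and non-expansive. So each $v_t$ is an odd, $s$-Lipschitz function of $(g_0,\dots,g_{n-1})$, and in particular has mean zero.

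Note that $e^{-\theta^2/(8s^2)}\le n^{-3}$. By Gaussian concentration, with probability $1-O(1/n)$,
$$
\max_{t,i}|a_{t,i}|\le\theta/2,\qquad \Big\|\frac1n\sum_{t<n}v_t\Big\|\le2R.\tag{15}
$$

**Step 2: The difference between the runs.** Define
$$z_i=y_i-\langle w^*,x_i\rangle,\qquad \Delta_t=w_t-w^*-v_t,\qquad r_{t,i}=\langle\Delta_t,x_i\rangle-z_i.$$
The residual of $w_t$ on example $i$ is $a_{t,i}+r_{t,i}$. Let $q_{t,i}=\mathrm{clip}_\theta(a_{t,i}+r_{t,i})-\mathrm{clip}_\theta(a_{t,i})$. Then $q_{t,i}^2\le q_{t,i}r_{t,i}$ and $\Delta_{t+1}=\Delta_t-\frac\eta n\sum_iq_{t,i}x_i$.

Using $-2qz\le q^2/2+2z^2$ and $\eta\le1/2$, we get
$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\frac\eta n\sum_iq_{t,i}r_{t,i}+2\eta\hat L(w^*).$$
With $D^2=B^2+2\tau\hat L(w^*)$, it follows that
$$
\|\Delta_t\|\le D,\qquad \operatorname{avg}\,q_{t,i}r_{t,i}\le D^2/\tau.\tag{16}
$$
Since $|z_i|\le2B$, Bernstein's inequality gives $\hat L(w^*)\le2\sigma^2+O(B^2\log n/n)$ with probability at least $1-1/n$. As $\tau\sigma^2\le B^2$, we then have $D=O(B\sqrt{\log n})$.

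**Step 3: The squared loss.** Suppose this bound on $D$ and (15) both hold. Then $\|\bar w\|\le B+D+2R$, so $\hat w=\bar w$. Also $|q_{t,i}|\ge\min\{|r_{t,i}|,\theta/2\}$ and $|r_{t,i}|\le3D$, which give $r_{t,i}^2\le(6D/\theta)q_{t,i}r_{t,i}$. By convexity and (16),
$$
\hat L(\hat w)\le2\operatorname{avg}\,a_{t,i}\,\mathrm{clip}_\theta(a_{t,i})+\frac{12D^3}{\theta\tau}.
$$
The remaining event has probability $O(1/n)$, and on it $\hat L(\hat w)=\tilde O(R^2)$. Using (14) and $R^2=B^3/\theta$, we conclude that $\mathbb E\hat L(\hat w)=\tilde O(R^2/\tau)$.

Since $\tau\le n$, Lemma B.2 with radius $CR\sqrt{\log n}$ gives the same bound for $\mathbb EL(\hat w)$. Finally, $R^2S/m=B^2(dS)^{1/3}/m$. ∎

## G Proof of Theorem 5 on the minimax rates

**Upper bound in (a).** We use known algorithms and track $\sigma$ in place of $Y$. The zero predictor has excess risk at most $Y^2$. On the ball $\|w\|\le B$, every loss is $4B$-Lipschitz in $w$, by (3).

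For convex $G$-Lipschitz losses on this ball, Bassily, Smith and Thakurta (2014) give an $(\varepsilon,\delta)$-DP algorithm with expected excess empirical risk $\tilde O(GB\sqrt d/m)$. With Lemma B.2, its excess risk is $\tilde O(B\sigma/\sqrt n+B^2\sqrt d/m)$.

Alternatively, follow Arora et al. and minimize $\hat L(w)+\gamma\|w\|^2$ over the ball, with $\gamma=m^{-2/3}$. By Lemma B.2, the minimizer has excess risk $\tilde O(B\sigma/\sqrt n+\gamma B^2)$. By strong convexity, its sensitivity is at most $4B/(\gamma n)$. Adding Gaussian noise of variance $8B^2/(\rho\gamma^2n^2)=\tilde O(B^2m^{-2/3})$ per coordinate makes it private. By smoothness, this raises the expected risk by at most that variance.

The best of these three methods attains $\tilde O(\mathrm{rate}(P_{\rm lin}))$.

**Upper bounds in (b) and (c).** If $P_{\rm sq}<P_{\rm lin}$, then $S<\sqrt d$ and Theorem 8 applies. If $P_{\rm all}<P_{\rm lin}$, use Theorem 4. In the other cases use (a). The zero predictor again supplies the bound $Y^2$.

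**Lower bounds.** Theorem 6 gives (b) and the privacy term of (a). Theorem 7 gives the privacy term of (c) when $\sigma^2\ge B^2/m$. When $\sigma^2<B^2/m$, we have $P_{\rm all}\le\sqrt2$, and the hypothesis of (c) says that $\sigma=Y$ or $d\ge B^2/Y^2$. In either case, Theorem 7 gives the required $\min\{Y^2,B^2/m\}$.

For the statistical term, Theorem 7 shows that $\mathcal R_{\rm lin}\ge\mathcal R_{\rm all}\gtrsim B\sigma/\sqrt n$ whenever $\sigma\ge B/\sqrt n$. Otherwise $B\sigma/\sqrt n\le B^2/m$, and the privacy term dominates it. ∎
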